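\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}^1}

\begin{document}

\title{Sharp limits of the generalized transversality condition\\
in the Hahn quantum variational calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coercive Hahn variational problems that start at the fixed point $\omega_0$ and have a Lagrangian depending on the free end value $z=y(b)$. Minimizers may have unbounded Hahn derivative. The generalized transversality condition holds if $|\partial_zL|\le C(1+|L|)$, and we prove that no unbounded nondecreasing factor $\psi(|L|)$ can be inserted in this bound. With any such factor, every continuous value function occurs together with every Baire one transversality residual, for a smooth autonomous Lagrangian that is uniformly convex in the derivative. We also construct autonomous polynomial Lagrangians, not convex in the derivative, for which the condition fails although the problem has no Lavrentiev gap.

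\bigskip\noindent
\textbf{Keywords:} Hahn's difference operator; calculus of variations; free end-point; transversality condition; singular minimizers; value function.

\smallskip\noindent
\textbf{AMS Subject Classification:} 39A13, 49J05, 49K05, 49K40, 26A21.
\end{abstract}

\section{Introduction}

Suppose that the functional
\[
\int_a^b L(t,y(t),y'(t),y(b))\,dt
\]
is to be minimized with $y(a)$ given and $y(b)$ free. A change of $y(b)$ affects the integrand $L(t,u,v,z)$ at all times. For this reason the natural boundary condition $\partial_vL|_{t=b}=0$ acquires a nonlocal term and becomes $\partial_vL|_{t=b}=-\int_a^b\partial_zL\,dt$. This was proved for continuously differentiable extremizers in \cite{CTZ,MTnat}, in answer to a question that arose from a model of royalty payments.

The Hahn quantum variational calculus \cite{MT,BMT} replaces $y'$ by
\[
D_{q,\omega}[y](t)=\frac{y(qt+\omega)-y(t)}{(q-1)t+\omega},\qquad t\ne\omega_0:=\frac{\omega}{1-q},
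\]
and the integral by the Jackson--N\"orlund integral. In this setting Malinowska and Martins \cite[Theorem~3.5]{MM} obtained the generalized transversality condition
\begin{equation}\label{TC}
T[y]:=\partial_vL\{y\}(b)+\int_a^b\partial_zL\{y\}(t)\,d_{q,\omega}t=0,
\end{equation}
where $\{y\}(t)=(t,y(qt+\omega),D_{q,\omega}[y](t),y(b))$. Their extremizers belong to a space $\cY$ of functions with bounded Hahn derivative, and a uniform differentiability hypothesis is imposed along them. They remark that such hypotheses are hard to check in advance, and suggest using the Euler--Lagrange equation heuristically to produce candidates. The direct method, however, yields minimizers of finite energy with no bound on the derivative. Does \eqref{TC} hold for those?

There are good reasons to expect that it does. Take $a=\omega_0$. The points of the Hahn lattice other than $a$ are isolated, so the Euler--Lagrange equation holds at them for every minimizer, whatever the growth of $L$. The same is true of \eqref{TC} when $L$ does not depend on $z$. Moreover, for autonomous coercive Lagrangians the analogue of \eqref{TC} needs no upper growth bound either in continuous time or in finite discrete time (Remark~\ref{rem:classical}).

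The purpose of this paper is to show that the expectation is wrong, and to locate exactly the growth at which \eqref{TC} is lost. We work with $a=\omega_0$ and with Lagrangians that are at least quadratically coercive in $v$. A standard argument gives \eqref{TC} when $|\partial_zL|\le C(1+|L|)$. Our main result is that, once this bound is multiplied by any unbounded nondecreasing function of $|L|$, the residual $T$ and the optimal value become completely independent. Given a continuous function $V$ and a function $R$ of Baire class one, we construct a smooth autonomous Lagrangian with that growth, uniformly convex in $v$, whose unique minimizer with end value $z$ has cost $V(z)$ and residual $R(z)$, for every $z\in\R$. The Baire condition on $R$ is also necessary. Our second result is a family of autonomous polynomial Lagrangians, not convex in $v$, whose unique minimizer violates \eqref{TC}. For these Lagrangians the infimum over $\cY$ equals the minimum. Thus even the minimizing sequences of the problem as posed in \cite{MM} converge, on the lattice, to a function that violates \eqref{TC}. Both results hold for every $q\in\,]0,1[$ and $\omega\ge0$. Our minimizers lie outside $\cY$, so there is no conflict with \cite{MM}.

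The closest classical work is that of Ball and Mizel \cite{BM}. Building on the phenomenon found by Lavrentiev and Mani\`a \cite{Lav,Mania}, they gave time-dependent polynomial Lagrangians whose minimizers fail the integrated Euler--Lagrange equation, because one of its terms is not integrable. In our examples both terms of \eqref{TC} are finite. A Hahn problem can also be read as an infinite horizon problem, where Halkin \cite{Halkin} showed that the transversality condition at infinity may fail. Here it is the condition at the regular end that fails. Oyama and Takenawa \cite{OT} showed that a parametric problem with unique solutions can have a nondifferentiable value function. In our setting the value function and the residual can both be smooth and still unrelated. We know of no earlier counterexample to \eqref{TC} for a smooth coercive Lagrangian on $[\omega_0,b]$, and of no earlier sharp growth condition for it. Two ideas in the proofs are borrowed: building a smooth Lagrangian around prescribed singular minimizers and verifying minimality by a calibration (cf.\ \cite{Davie,CKOPW}), and using scale invariance (cf.\ \cite{HM}).

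Section~\ref{sec:prelim} fixes the setting. In Section~\ref{sec:main} we record the cases in which \eqref{TC} is valid (Proposition~\ref{prop:pos}). We then prove the realization theorem (Theorem~\ref{thm:main}), deduce the sharp growth criterion (Corollary~\ref{cor:sharp}), and construct the polynomial Lagrangians (Theorem~\ref{thm:poly}). Section~\ref{sec:ex} contains examples and Section~\ref{sec:con} some remaining questions.

\section{Preliminaries}\label{sec:prelim}

Fix $q\in\,]0,1[$ and $\omega\ge0$. We take $a=\omega_0$ and $b=\omega_0+1$. The length is only a normalization: on an interval of length $l$, the Lagrangian $L(u,lv,z)/l$ gives the same functional and the same residual as $L(u,v,z)$ does here. For $n\ge0$ put
\[
t_n=\omega_0+q^n,\qquad h_n=(1-q)q^n,\qquad y_n=y(t_n).
\]
Then $t_0=b$, $qt_n+\omega=t_{n+1}$, $\sum_{i\ge n}h_i=q^n$, and
\[
Dy_n:=D_{q,\omega}[y](t_n)=\frac{y_n-y_{n+1}}{h_n},\qquad
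\int_a^bf(t)\,d_{q,\omega}t=\sum_{n\ge0}h_nf(t_n).
\]
As usual, the integral is said to exist when the series converges.

Only the values of $y$ on the lattice $[a,b]_{q,\omega}=\{t_n:n\ge0\}\cup\{a\}$ matter. We denote by $\cA$ the set of functions on the lattice that are continuous at $a$ and vanish there, that is, the set of sequences with $y_n\to0$. The space $\cY$ of \cite{MM} consists of the functions $y$ such that $y$ and $D_{q,\omega}[y]$ are bounded on $[a,b]$ and continuous at $\omega_0$. Its elements with $y(a)=0$ restrict to elements of $\cA$. A sequence with finitely many nonzero terms is the restriction of a smooth function vanishing near $a$, and hence of an element of $\cY$.

Our Lagrangians $L:[a,b]\times\R^3\to\R$ satisfy the following hypotheses:
\begin{enumerate}
\item[(A1)] $L$, $\partial_uL$, $\partial_vL$ and $\partial_zL$ are continuous;
\item[(A2)] for each $\rho>0$ there are $c,C>0$ such that $L(t,u,v,z)\ge cv^2-C$ whenever $|z|\le\rho$.
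\end{enumerate}
We call $L$ \emph{autonomous} if it does not depend on $t$. The functional
\[
\cL[y]=\int_a^bL\{y\}(t)\,d_{q,\omega}t=\sum_{n\ge0}h_nL(t_n,y_{n+1},Dy_n,y_0)
\]
is defined on $\cA$, with values in $]-\infty,+\infty]$. It is finite on sequences with finitely many nonzero terms.

\begin{lemma}\label{lem:compact}
Assume (A1)--(A2). Let $y^j\in\cA$, with $|y^j_0|$ and $\cL[y^j]$ bounded above. Then a subsequence converges uniformly to some $y\in\cA$, and $\cL[y]\le\liminf\cL[y^j]$ along this subsequence. In particular, for every $z$ the functional $\cL$ attains its minimum on $\{y\in\cA:y(b)=z\}$.
\end{lemma}

\begin{proof}
By (A2) the sums $\sum_nh_n(Dy_n^j)^2$ are bounded. Since $y^j_n=\sum_{i\ge n}h_iDy^j_i$, the Cauchy--Schwarz inequality gives $|y_n^j|\le Cq^{n/2}$. A diagonal subsequence therefore converges uniformly, and Fatou's lemma applies.
\end{proof}

\section{Main results}\label{sec:main}

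We consider the free end-point problem
\begin{equation}\label{P}
\cL[y]\longrightarrow\min,\qquad y\in\cA .
\end{equation}
All minimizers are global. For a nondecreasing function $\psi:[0,\infty[\,\to[1,\infty[$ we introduce the growth condition
\begin{enumerate}
\item[(G$_\psi$)] for each $\rho>0$ there is $C>0$ such that $|\partial_zL|\le C(1+|L|)\,\psi(|L|)$ whenever $|z|\le\rho$.
\end{enumerate}

\subsection{Cases in which the transversality condition holds}

The following proposition is elementary, and serves as the benchmark for our constructions. Case (i) corresponds to the setting of \cite{MM}. Case (ii) uses the classical Tonelli--Morrey argument (see \cite[Chapter~16]{Clarke}).

\begin{proposition}\label{prop:pos}
Assume (A1)--(A2) and let $\tilde y$ be a minimizer to problem \eqref{P}. Then
\begin{equation}\label{EL}
\partial_uL\{\tilde y\}(t_n)=D_{q,\omega}\big[\partial_vL\{\tilde y\}\big](t_n)\qquad\text{for all }n\ge0.
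\end{equation}
Moreover, the series in \eqref{TC} converges absolutely and $T[\tilde y]=0$ in each of the following cases:
\begin{enumerate}
\item[(i)] the sequence $D\tilde y_n$ is bounded;
\item[(ii)] (G$_\psi$) holds with a bounded $\psi$;
\item[(iii)] $L$ is jointly convex in $(u,v,z)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The variable $y_{n+1}$ occurs in only two terms of $\cL$. Differentiating with respect to it gives \eqref{EL}.

Let $\tilde z=\tilde y_0$, and let $\ell_n(z)=L(t_n,\tilde y_{n+1},D\tilde y_n,z)$ for $n\ge1$ and $|z-\tilde z|\le1$. In case (i) the derivatives $\ell_n'$ are uniformly bounded. In case (ii) Gronwall's inequality gives $|\ell_n'(z)|\le C(1+|\ell_n(\tilde z)|)$, and $\sum h_n|\ell_n(\tilde z)|<\infty$. In both cases $\cL$ may be differentiated term by term with respect to $y_0$, which gives $T[\tilde y]=0$.

In case (iii), let $w^\zeta=(\zeta,0,0,\dots)$, and let $e_n(\zeta)$ be the derivative at $\epsilon=0$ of the convex function $\epsilon\mapsto h_nL\{\tilde y+\epsilon(w^\zeta-\tilde y)\}(t_n)$. The corresponding difference quotients are absolutely summable at $\epsilon=1$, have a nonnegative sum for $0<\epsilon\le1$, and decrease to $e_n(\zeta)$ as $\epsilon\downarrow0$. By monotone convergence, $\sum e_n(\zeta)$ converges absolutely and is nonnegative. Each $e_n$ is affine in $\zeta$, with slope $h_n\partial_zL\{\tilde y\}(t_n)$, plus $\partial_vL\{\tilde y\}(b)$ if $n=0$. So the slopes are absolutely summable, and $\sum e_n$ is a nonnegative affine function on $\R$ with slope $T[\tilde y]$. Hence $T[\tilde y]=0$.
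\end{proof}

\subsection{Prescribing the value and the residual}

\begin{definition}
Let $V,R:\R\to\R$. A Lagrangian satisfying (A1)--(A2) \emph{realizes} the pair $(V,R)$ if, for every $z\in\R$, the functional $\cL$ has a unique minimizer $y^z$ on $\{y\in\cA:y(b)=z\}$, the integral in $T[y^z]$ exists, and
\[
\cL[y^z]=V(z),\qquad T[y^z]=R(z).
\]
\end{definition}

Formal differentiation suggests that $R=V'$. Condition \eqref{TC} is this relation at a minimum point of $V$. Recall that a function is of \emph{Baire class one} if it is a pointwise limit of continuous functions.

\begin{theorem}[Realization of arbitrary residuals]\label{thm:main}
Let $V:\R\to\R$ be continuous, let $R:\R\to\R$, and let $\psi:[0,\infty[\,\to[1,\infty[$ be nondecreasing and unbounded. The following are equivalent:
\begin{enumerate}
\item[(1)] $R$ is of Baire class one;
\item[(2)] some Lagrangian realizes $(V,R)$;
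\item[(3)] $(V,R)$ is realized by an autonomous Lagrangian $L\in C^\infty(\R^3)$ that satisfies $\partial_v^2L\ge2$ and (G$_\psi$).
\end{enumerate}
If $R$ is continuous, then $L$ in (3) can be chosen so that the series in $T[y^z]$ converges absolutely for every $z$.
\end{theorem}

The construction is guided by the following identity. Let $y^z$ be a differentiable family of solutions of \eqref{EL} with $y^z_0=z$, and let $p_n=\partial_vL\{y^z\}(t_n)$. Then
\[
\frac{d}{dz}\sum_{n<m}h_nL\{y^z\}(t_n)=p_0+\sum_{n<m}h_n\partial_zL\{y^z\}(t_n)-p_m\frac{dy^z_m}{dz}.
\]
We shall prescribe the last term. Since $L$ is autonomous, it must recognize the index $m$ from the state alone. We therefore first build barriers that force every sequence of low energy to visit a given small interval at each step.

\medskip\noindent\emph{Step 1: barriers and wells.}
The objects in this step do not depend on $V$, $R$ or $\psi$. Fix a smooth convex function $\beta$ with $\beta(s)=0$ for $s\le-1$ and $\beta(s)=s$ for $s\ge1$. Then $0\le\beta'\le1$ and $\beta(s)\ge\max\{s,0\}$. Let $S=12/(q(1-q))$. For an integer $N\ge1$, to be fixed shortly, put
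\[
S_n=S+\log(n+N),\quad Y_n=\sum_{i\ge n}h_iS_i,\quad
\Sigma=\sum_{m\ge1}h_m\big((S_m+1)^2+2\big),\quad K=\frac{\Sigma+12}{1-q}.
\]
For $m\ge1$ define, with sums over $n\ge0$,
\begin{align*}
\Phi(v)&=\sum_{n}\frac K{h_n}\,\beta\Big(v-\frac{S_n}2\Big),\\
G_m(v)&=\sum_{2n+N<m}\frac K{h_n}\,\beta\Big(v-\frac{S_n}2\Big)+\sum_{2n+N\ge m}\frac K{h_n}\,\beta(v-S_n-3).
\end{align*}
Since $S_n\to\infty$, the sums are locally finite. The functions are thus smooth, nonnegative, nondecreasing and convex. On any set of $v$ that is bounded above, $G_m=\Phi$ for all large $m$. For all $m$ and $n$,
\begin{equation}\label{barrier}
h_n\Phi(v)\ge K\ \text{ if } v\ge \tfrac12S_n+1,\qquad
h_nG_m(v)\ge K\ \text{ if } v\ge S_n+4 .
\end{equation}

If $2n+N\ge m$, then $S_m\le S_n+\log2$. So the second sum in $G_m$ vanishes at $v=S_m+1$, and
\[
h_mG_m(S_m+1)\le K(S_m+1)\sum_{2n+N<m}q^{m-n}\le\frac{K(S_m+1)}{1-q}\,q^{(m+N)/2}.
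\]
The sum of the right-hand sides over $m$ is $O(q^{N/2}\log^3N)$ as $N\to\infty$. Fix $N$ so that this sum is at most $1$. Then the numbers
\[
d_m=h_m\big((S_m+1)^2+2+G_m(S_m+1)\big)
\]
satisfy $\sum_{m\ge1}d_m\le\Sigma+1$. Choose a nondecreasing sequence $(p_m)_{m\ge1}$ with
\begin{equation}\label{pm}
p_m\ge2S_m+3+\frac{d_m+6m+6}{h_m}.
\end{equation}
For $m\ge0$ the $m$th \emph{well} is the interval
\[
U_m=\{u:\ p_{m+1}|u-Y_{m+1}|\le4(m+1)\}\subset[Y_{m+1}-h_{m+1},\,Y_{m+1}+h_{m+1}].
\]
Let $\chi_m:\R\to[0,1]$ be smooth, supported in $U_m$, and equal to $1$ where $p_{m+1}|u-Y_{m+1}|\le2(m+1)$. Since $Y_n-Y_{n+1}=h_nS_n$, we have
\begin{equation}\label{sep}
\operatorname{dist}(Y_{n+1},U_m)\ge(S-1)h_{n+1}>5q^n\qquad(m\ne n).
\end{equation}
In particular the wells are pairwise disjoint, and $\min U_0>Y_2+4q^2$.

\medskip\noindent\emph{Step 2: encoding $V$ and $R$.}
Assume that $R$ is of Baire class one. Choose smooth functions $V_j$, $j\ge0$, with $\sup|V-V_j|\le2^{-j-2}$. Choose smooth functions $R_j$, $j\ge1$, converging pointwise to $R$. If $R$ is continuous, take $\sup|R-R_j|\le2^{-j}$. Let $f_0=0$, and for $j\ge1$ let $f_j$ be smooth and compactly supported, with
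\begin{equation}\label{fj}
f_j'+V_j'=R_j\quad\text{on }[-j,j].
\end{equation}
Put $C_j(z)=|V_j'-V_{j-1}'|(z)+2|f_j'-f_{j-1}'|(z)+|f_j'|(z)$. Since $\psi$ is unbounded, there are integers $0=m_0<m_1<m_2<\cdots$ such that
\begin{equation}\label{mj}
m_j\ge\sup|f_j|,\qquad \psi(S_{m_j})\ge2^j\max_{|z|\le j}C_j(z)\qquad(j\ge1).
\end{equation}
Let $F_n=f_j$ for $m_j<n\le m_{j+1}$. Then $F_1=0$ and $|F_n|\le n$. For $m=m_j$ with $j\ge1$, put
\[
\iota_m=1,\qquad\varepsilon_m=2^{-j},\qquad c_m(z)=d_m+6\cdot2^{-j}+V_j(z)-V_{j-1}(z).
\]
For all other $m\ge1$, put $\iota_m=\varepsilon_m=0$ and $c_m=d_m$. In both cases
\begin{equation}\label{cm}
d_m+5\varepsilon_m\le c_m(z)\le d_m+4 .
\end{equation}
The intended minimizer $\eta^z\in\cA$, and coordinates centred on it, are
\[
\eta_0^z=z,\qquad \eta^z_n=Y_n+\frac{F_n(z)}{p_n},\qquad \xi_n(u,z)=p_n(u-\eta_n^z)\qquad(n\ge1).
\]
Note that $\chi_m=1$ near $\eta^z_{m+1}$.

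\medskip\noindent\emph{Step 3: the Lagrangian.}
For $m\ge1$ let
\[
g_m(u,z)=S_m+\frac{(p_{m+1}-p_m)(u-Y_{m+1})+F_m(z)-F_{m+1}(z)}{p_mh_m},
\]
so that
\begin{equation}\label{tel}
h_mp_m\big(v-g_m(u,z)\big)=\xi_m(u+h_mv,z)-\xi_{m+1}(u,z).
\end{equation}
Define
\begin{equation}\label{Am}
A_m=\frac{c_m}{h_m}+p_m(v-g_m)+(v-g_m)^2-v^2=\frac{c_m}{h_m}-g_m^2+(p_m-2g_m)(v-g_m).
\end{equation}
This function is affine in $v$. On $U_m$ we have $|g_m-S_m|\le6(m+1)/(p_mh_m)$. Hence \eqref{pm} and \eqref{cm} give, for $u\in U_m$ and all $z$,
\begin{equation}\label{low}
|g_m-S_m|\le1,\qquad\text{and}\qquad A_m\le-1\ \text{ if }v\le S_m-2 .
\end{equation}
Let $B_m(v)=\beta(6v/S_m-2)$. This function vanishes for $v\le S_m/6$, is at least $\max\{1,v/S_m\}$ for $v\ge S_m/2$, and is at most $5$ for $v\le S_m+1$. Put $H_m=G_m+\varepsilon_mB_m/h_m$ and
\begin{align*}
\Lambda_m(u,v,z)&=H_m+\beta(A_m-H_m)+\frac{\iota_mB_m}{h_m}\cdot\frac{\xi_{m+1}(u,z)^2}{1+\xi_{m+1}(u,z)^2}\qquad(m\ge1),\\
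\Lambda_0(u,v,z)&=\Big(v-\frac{z-u}{h_0}\Big)^2+\frac{4-p_1(u-Y_1)}{h_0}.
\end{align*}
Then $\Lambda_m\ge\max\{H_m,A_m\}$ for $m\ge1$, and $\Lambda_0\ge0$ for $u\in U_0$. Finally, with $\kappa=qK+10+\sum_{m\ge1}d_m$, let
\begin{equation}\label{Lhat}
\begin{split}
\hat L&=\chi_0(u)\Lambda_0+(1-\chi_0(u))\Big(K+v^2+\Phi+\sum_{m\ge1}\chi_m(u)(\Lambda_m-\Phi)\Big),\\
L&=\hat L+V_0(z)-\kappa .
\end{split}
\end{equation}
We write $\hat\cL$ for the functional with Lagrangian $\hat L$. Note that $\hat L\ge0$.

\begin{lemma}\label{lem:reg}
The Lagrangian $L$ is smooth and satisfies $\partial_v^2L\ge2$, (A2) and (G$_\psi$).
\end{lemma}

\begin{proof}
Let $v$ range over a bounded set. For all large $m$ we have $B_m=0$ and $G_m=\Phi$ there, and $A_m\le-1$ for $u\in U_m$. Hence $\chi_m(\Lambda_m-\Phi)=0$. The sum in \eqref{Lhat} is therefore locally finite, and $L$ is smooth.

The second $v$-derivative of $H_m+\beta(A_m-H_m)$ equals
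\[
(1-\beta')H_m''+\beta''\cdot(\partial_vA_m-H_m')^2\ge0,
\]
so $\Lambda_m$ is convex in $v$. For fixed $(u,z)$, the function $\hat L$ is thus a convex combination of functions of $v$ with second derivative at least $2$. Also $\hat L\ge v^2$ for $u\notin U_0$, and $\hat L\ge\min\{v^2,(v-(z-u)/h_0)^2\}$ for $u$ in the bounded set $U_0$. This gives (A2).

It remains to estimate $\partial_z\hat L$. For $u\in U_0$ we have $|\partial_z\hat L|\le(1+\hat L)/h_0$. Elsewhere $\hat L$ depends on $z$ only for $u\in U_m$ with $m=m_j$, $j\ge1$. In such a well
\[
h_m|\partial_zA_m|\le|V_j'-V_{j-1}'|+|f_j'-f_{j-1}'|\Big(1+\frac{2|v-g_m|}{p_m}\Big).
\]
If $\beta'(A_m-H_m)\ne0$, then $v>S_m-2$ by \eqref{low}. In that case $B_m\ge1$ and $2|v-g_m|/p_m\le v/S_m\le B_m$. The derivative of $s^2/(1+s^2)$ has modulus at most $1$. Therefore
\[
|\partial_z\hat L|\le C_j(z)\,\frac{\chi_mB_m}{h_m}\le2^jC_j(z)\,\hat L .
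\]
Now let $|z|\le\rho$, so that $L-\hat L$ and its derivative are bounded. Where $B_m\ne0$ we have $\hat L\ge v^2\ge S_m^2/36$. For all large $j$ this gives $L\ge S_{m_j}$, and then $2^jC_j(z)\le\psi(|L|)$ by \eqref{mj}. The finitely many remaining $j$ are absorbed in the constant of (G$_\psi$).
\end{proof}

\begin{lemma}\label{lem:value}
For every $z$ we have $\hat\cL[\eta^z]=\kappa+V(z)-V_0(z)<K$. For the Lagrangian $L$ we have $\cL[\eta^z]=V(z)$ and $T[\eta^z]=R(z)$. The series in $T[\eta^z]$ converges absolutely if $R$ is continuous.
\end{lemma}

\begin{proof}
At $t_0$ the square in $\Lambda_0$ vanishes. So $h_0\hat L=4$ and $\partial_v\hat L=\partial_z\hat L=0$ there.

Let $m\ge1$. By \eqref{tel}, $D\eta_m^z=g_m(\eta^z_{m+1},z)$. At the point $(\eta^z_{m+1},D\eta^z_m,z)$, inequalities \eqref{cm} and \eqref{low} give
\[
A_m=\frac{c_m}{h_m}-g_m^2\ge G_m(S_m+1)+\frac{5\varepsilon_m}{h_m}+2\ge H_m+2 .
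\]
Near this point, $\hat L$ therefore equals $K+v^2+A_m$ plus the last term of $\Lambda_m$. That term and its first derivatives vanish at the point. By \eqref{Am},
\[
h_m\hat L\{\eta^z\}(t_m)=h_mK+c_m(z),\qquad
h_m\partial_z\hat L\{\eta^z\}(t_m)=(c_m+F_{m+1}-F_m)'(z).
\]
Summing the first identity, we obtain
\begin{equation}\label{total}
\hat\cL[\eta^z]=4+qK+\sum_{m\ge1}c_m(z)=\kappa+V(z)-V_0(z)<qK+\Sigma+12=K .
\end{equation}
Since $\sum_{n\ge0}h_n=1$, it follows that $\cL[\eta^z]=V(z)$. Summing the second identity and using \eqref{fj}, we obtain
\[
T[\eta^z]=V_0'(z)+\sum_{j\ge1}\Big((V_j+f_j)'(z)-(V_{j-1}+f_{j-1})'(z)\Big)=\lim_{j\to\infty}R_j(z)=R(z).
\]
For large $j$ the terms of this series equal $R_j(z)-R_{j-1}(z)$, which proves the last assertion.
\end{proof}

\begin{lemma}\label{lem:wells}
Let $y\in\cA$ and $\hat\cL[y]<K$. Then $\hat L\{y\}(t_0)\ge\Lambda_0(y_1,Dy_0,y_0)$, and for every $n\ge1$,
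\[
Dy_n\ge \tfrac12S_n+1,\qquad \hat L\{y\}(t_n)\ge K+(Dy_n)^2+\Lambda_n(y_{n+1},Dy_n,y_0).
\]
\end{lemma}

\begin{proof}
Each term $h_n\hat L\{y\}(t_n)$ is less than $K$. Outside the wells $\hat L=K+v^2+\Phi$, and for $u\in U_m$ with $m\ge1$,
\begin{equation}\label{minb}
\hat L\ge K+v^2+\min\{\Phi,\Lambda_m\}.
\end{equation}
Since $\Lambda_m\ge G_m$, the barriers \eqref{barrier} give a speed limit:
\begin{equation}\label{speed}
y_{n+1}\notin U_0\ \Longrightarrow\ Dy_n\le S_n+4 .
\end{equation}

We claim that $y_n\le Y_n+4q^n$ for all $n\ge1$. For large $n$ this follows by summing \eqref{speed}, because $y_n\to0$ and $\min U_0>0$. Suppose that it holds for the index $n+1\ge2$. Then $y_{n+1}\le Y_2+4q^2<\min U_0$, and \eqref{speed} gives it for the index $n$. This proves the claim, and also shows that $y_{n+1}\notin U_0$ for $n\ge1$.

The terms with $n\ge1$ therefore contribute at least $qK$ to $\hat\cL[y]$, and so $\hat L\{y\}(t_0)<K$. The large bracket in \eqref{Lhat} is at least $K$. Hence $y_1\in U_0$ and $\hat L\ge\Lambda_0$ at $t_0$.

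Suppose now that $n\ge1$ and $y_n\in U_{n-1}$, so that $|y_n-Y_n|\le h_n$. By \eqref{speed} and the claim,
\[
Y_{n+1}-5h_n\le y_{n+1}\le Y_{n+1}+4q^{n+1},\qquad
Dy_n\ge S_n-\frac5{1-q}\ge\frac{S_n}2+1 .
\]
By \eqref{barrier}, $h_n\Phi(Dy_n)\ge K$. So $y_{n+1}$ lies in a well $U_m$, and the minimum in \eqref{minb} is $\Lambda_m$. Since $|y_{n+1}-Y_{n+1}|\le5q^n$, inequality \eqref{sep} forces $m=n$. The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1)$\Rightarrow$(3). By Lemmas~\ref{lem:reg} and~\ref{lem:value}, it remains to show that $\eta^z$ is the unique minimizer with end value $z$. Let $y\in\cA$ satisfy $y_0=z$ and $\cL[y]\le\cL[\eta^z]$. Then $\hat\cL[y]\le\hat\cL[\eta^z]<K$, so Lemma~\ref{lem:wells} applies. Put $x_n=\xi_n(y_n,z)$. Since $B_n(Dy_n)\ge1$, the last term of $\Lambda_n$ gives
\[
\sum_{j\ge1}\frac{x_{m_j+1}^2}{1+x_{m_j+1}^2}<K .
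\]
Hence $x_{m_j+1}\to0$. Next, $h_0\hat L\{y\}(t_0)\ge4-x_1$. For $n\ge1$, the inequality $\Lambda_n\ge A_n$ together with \eqref{tel} and \eqref{Am} gives
\[
h_n\hat L\{y\}(t_n)\ge h_nK+c_n(z)+x_n-x_{n+1}+\frac{(x_n-x_{n+1})^2}{h_np_n^2}.
\]
Sum over $0\le n\le m_j$ and let $j\to\infty$. By \eqref{total},
\[
\hat\cL[y]\ge\hat\cL[\eta^z]+\sum_{n\ge1}\frac{(x_n-x_{n+1})^2}{h_np_n^2}.
\]
So the sequence $(x_n)$ is constant. It has a subsequence tending to zero, and therefore $y=\eta^z$.

(3)$\Rightarrow$(2) is immediate.

(2)$\Rightarrow$(1). Let $z_j\to z$. By Lemma~\ref{lem:compact} and the continuity of $V$, every subsequence of $(y^{z_j})$ has a further subsequence converging to some $y$ with $y_0=z$ and $\cL[y]\le V(z)$. By uniqueness, $y=y^z$. Thus each $y_n^z$ is continuous in $z$. The partial sums of $T[y^z]$ are then continuous in $z$, and they converge pointwise to $R$.
\end{proof}

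\begin{corollary}[Sharp growth criterion]\label{cor:sharp}
Let $\psi:[0,\infty[\,\to[1,\infty[$ be nondecreasing. Condition \eqref{TC} holds for all minimizers to problem \eqref{P}, for all Lagrangians satisfying (A1), (A2) and (G$_\psi$), if and only if $\psi$ is bounded. The equivalence remains true if one considers only smooth autonomous Lagrangians with $\partial_v^2L\ge2$, and only unique minimizers for which the series in \eqref{TC} converges absolutely.
\end{corollary}

\begin{proof}
If $\psi$ is bounded, use Proposition~\ref{prop:pos}. Otherwise apply Theorem~\ref{thm:main} with $V(z)=z^2$ and $R\equiv1$. The unique minimizer to \eqref{P} is then $y^0$, and $T[y^0]=1$.
\end{proof}

\begin{remark}\label{rem:classical}
Autonomous Lagrangians satisfying (A1)--(A2) cannot behave in this way in continuous time. Suppose that $\ell(u,v)\ge0$ is continuous and bounded below by a superlinear function of $v$. Then every absolutely continuous minimizer of $\int_a^b\ell(y,y')\,dt$ with fixed end-points is Lipschitz \cite{DMF} (see \cite{CV} for the convex case). Freezing $z$, we see that every absolutely continuous minimizer of $\int_a^bL(y,y',y(b))\,dt$ with $y(a)=0$ is Lipschitz. The first variation is then legitimate. It shows that $\partial_vL$ agrees almost everywhere with an absolutely continuous function whose value at $b$ is $-\int_a^b\partial_zL\,dt$. In discrete time with finitely many steps, the corresponding condition is Fermat's rule.
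\end{remark}

\subsection{Polynomial Lagrangians without a Lavrentiev gap}

By Lemma~\ref{lem:wells}, the minimizers constructed above cannot be approached in energy by functions of $\cY$. We now show that neither this gap nor the use of cut-off functions is needed for \eqref{TC} to fail. The auxiliary notation of this subsection is independent of the previous one.

Fix an even integer $k\ge2$ and put
\[
r=q^{1/(k+1)},\quad\theta=r^k,\quad [k]_r=\frac{1-\theta}{1-r},\quad
\gamma=\frac{k}{(k+1)[k]_r-k},\quad\lambda=[k]_r\,\gamma,\quad\nu=\lambda-\gamma .
\]
From these definitions and $1<[k]_r<k$ we get
\begin{equation}\label{par}
1/k<\gamma<k,\qquad\lambda>\max\{1,\gamma\},\qquad\lambda=k(1-\nu).
\end{equation}
Write $\bar u=u/\theta$ and $\bar v=(1-q)v/(1-\theta)$. For constants $M_1,M_2>0$, let
\[
P(x)=1-\nu(x-1)+M_1(x-1)^2
\]
and
\begin{equation}\label{Lpoly}
L(u,v,z)=\frac{1-r}{1-q}\,\bar v^kP(\bar u\bar v^k)+M_2(z-1)^2\Big(1+\frac{\bar v^{k+2}}{1-q}\Big)+(1-\gamma)(z-1).
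\end{equation}

\begin{theorem}[Polynomial counterexamples]\label{thm:poly}
If $M_1$ and then $M_2$ are chosen large enough, the polynomial \eqref{Lpoly} has the following properties.
\begin{enumerate}
\item[(1)] It satisfies (A1), (A2) and (G$_\psi$) with $\psi(s)=(1+s)^{1/k}$.
\item[(2)] The unique minimizer to problem \eqref{P} is $\tilde y(t)=(t-\omega_0)^{k/(k+1)}$.
\item[(3)] The function $\partial_zL\{\tilde y\}$ is constant on the points $t_n$, and $T[\tilde y]=1$.
\item[(4)] The infimum of $\cL$ over $\{y\in\cY:y(a)=0\}$ equals $\cL[\tilde y]$, and every minimizing sequence converges to $\tilde y$ uniformly on $[a,b]_{q,\omega}$.
\end{enumerate}
\end{theorem}

The proof rests on a dynamic programming inequality. For $0<\delta<1/2$ let
\[
W(s)=\min\{|s|^\gamma,\ \delta^{\gamma-k}s^k\}.
\]
The minimum is the first expression if $|s|\ge\delta$, and the second if $|s|\le\delta$. For $(s,w)\in\R^2$ put
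\[
s^+=\theta s+(1-\theta)w,\qquad \Delta(s,w)=(1-r)\,w^kP(sw^k)+rW(s)-W(s^+).
\]

\begin{lemma}\label{lem:bellman}
If $\delta$ is small enough and then $M_1$ is large enough, we have $P\ge1/2$ and $\Delta\ge0$, and $\Delta$ vanishes only at $(0,0)$ and $(1,1)$.
\end{lemma}

\begin{proof}
Since $\lambda>1$, the function $\zeta\mapsto(r+(1-r)\zeta^\lambda)^{1/\lambda}$ is strictly convex on $[0,\infty[$. So is its power of exponent $\lambda/\gamma>1$, whose tangent at $\zeta=1$ is $\theta+(1-\theta)\zeta$. Hence
\[
(\theta+(1-\theta)\zeta)^\gamma\le r+(1-r)\zeta^\lambda,
\]
with equality only for $\zeta=1$. Put $x=sw^k$. If $x\ne0$, we take $\zeta=|w|/|s|$ and use $\lambda=k(1-\nu)$ to get
\begin{equation}\label{key}
|s^+|^\gamma\le r|s|^\gamma+(1-r)\,w^k|x|^{-\nu},
\end{equation}
with equality only if $w=s$.

Since $\gamma<k$, we can fix $\delta$ so that $|w|^\gamma<(1-r)w^k/2$ whenever $w^k\ge1/(2\delta)$. Since $\theta^\gamma=r^{k\gamma}<r$, there is $\zeta_0>0$ with $(\theta+(1-\theta)\zeta_0)^\gamma<r$. Let $x_0=\delta^{k+1}\zeta_0^k$. For large $M_1$ we have $P\ge1/2$ on $\R$, and
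\[
(1-r)P(x)\ge\delta^{\gamma-k}\ \text{ if }|x|\le\tfrac12,\qquad
P(x)>|x|^{-\nu}\ \text{ if }|x|\ge x_0,\ x\ne1 .
\]
The last inequality holds because $(|x|^{-\nu}-1+\nu(x-1))/(x-1)^2$ is bounded for $|x|\ge x_0$. There are four cases.

\emph{Case $|s|\le\delta$ and $|x|\le1/2$.} By convexity, $(s^+)^k\le\theta s^k+(1-\theta)w^k$. Thus
$\Delta\ge\delta^{\gamma-k}\big((r-\theta)s^k+\theta w^k\big)$, which is positive except at $(0,0)$.

\emph{Case $|s|\le\delta$ and $|x|>1/2$.} Here $w^k>1/(2\delta)>1$, so $|s^+|\le|w|$. Then $W(s^+)\le|w|^\gamma<(1-r)w^k/2$, and $\Delta>0$.

\emph{Case $|s|>\delta$ and $|x|<x_0$.} Here $|w|/|s|<\zeta_0$. So $W(s^+)\le|s^+|^\gamma<rW(s)$, and $\Delta>0$.

\emph{Case $|s|>\delta$ and $|x|\ge x_0$.} By \eqref{key}, $\Delta\ge(1-r)w^k(P(x)-|x|^{-\nu})\ge0$. If $\Delta=0$, then $x=1$ and $w=s$, that is, $(s,w)=(1,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
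Fix $\delta$ and $M_1$ as in Lemma~\ref{lem:bellman}.

(1) Hypothesis (A1) is clear, and (A2) follows from $P\ge1/2$. Let $X=1+\bar v^{k+2}/(1-q)$. For bounded $z$ we have $(z-1)^2X\le C(1+|L|)$ and $X\le C(1+|L|)^{(k+2)/k}$. Multiplying and taking square roots gives $|z-1|X\le C(1+|L|)^{1+1/k}$, and (G$_\psi$) follows.

(2) For $y\in\cA$ write
\[
y_n=\theta^ns_n,\qquad w_n=\frac{s_n-\theta s_{n+1}}{1-\theta},\qquad z=s_0 .
\]
At $t_n$ we have $\bar u=\theta^ns_{n+1}$ and $\bar v=r^{-n}w_n$. Hence
\[
\cL[y]=J+M_2(z-1)^2E+(1-\gamma)(z-1),
\]
where
\[
J=(1-r)\sum_{n\ge0}r^nw_n^kP(s_{n+1}w_n^k),\qquad E=1+\sum_{n\ge0}r^{-n}w_n^{k+2},
\]
and the term containing $E$ is zero if $z=1$. The function $\tilde y$ corresponds to $s_n=w_n=1$, so $\cL[\tilde y]=1$.

Suppose that $\cL[y]<\infty$. Then $\sum r^nw_n^k<\infty$. Since $y_n\to0$, we have $s_n=(1-\theta)\sum_{i\ge0}\theta^iw_{n+i}$. Jensen's inequality and $\theta<r$ give $r^ns_n^k\le\sum_{i\ge n}r^iw_i^k\to0$. Thus $r^nW(s_n)\to0$, and telescoping yields
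\begin{equation}\label{J}
J=W(z)+\sum_{n\ge0}r^n\Delta(s_{n+1},w_n).
\end{equation}

If $z=1$, then $\cL[y]\ge1$ by \eqref{J}. Equality forces every $\Delta(s_{n+1},w_n)$ to vanish. Starting from $s_0=1$, this gives $s_n=1$ for all $n$.

If $|z-1|>1/2$, then $\cL[y]\ge M_2(z-1)^2-|1-\gamma|\,|z-1|>1$ for large $M_2$.

Let $0<|z-1|\le1/2$, and let $Q=[\frac12,\frac32]^2$. Consider the closed set of points $(s,w)$ outside the interior of $Q$ with $|s^+-1|\le1/2$. On this set $\Delta$ is continuous and positive, and it tends to infinity at infinity. So $\Delta\ge c$ there, for some $c>0$ independent of $M_2$. Since $E<\infty$, we have $w_n\to0$. Let $n$ be the first index with $(s_{n+1},w_n)\notin Q$. Then $|s_n-1|\le1/2$, and so $\Delta(s_{n+1},w_n)\ge c$. Also $E\ge2^{-k-2}r^{1-n}$: this is clear if $n=0$, and otherwise it follows from $w_{n-1}\ge1/2$. By \eqref{J} and the arithmetic--geometric mean inequality,
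\begin{align*}
\cL[y]&\ge z^\gamma+(1-\gamma)(z-1)+cr^n+M_2(z-1)^22^{-k-2}r^{1-n}\\
&\ge1+\Big(\sqrt{2^{-k}crM_2}-C\Big)|z-1|,
\end{align*}
where $C$ depends only on $\gamma$. For large $M_2$ this exceeds $1$.

(3) Along $\tilde y$ we have $\partial_zL=1-\gamma$. At $t=b$ we have $\bar u=\bar v=1$, so
\[
\partial_vL\{\tilde y\}(b)=\frac{1-r}{1-\theta}\,k\big(P(1)+P'(1)\big)=\frac{k(1-\nu)}{[k]_r}=\gamma .
\]
Therefore $T[\tilde y]=1$.

(4) Take $s_n=1$ for $n\le j$ and $s_n=0$ for $n>j$. The corresponding $y$ is the restriction of an element of $\cY$, and
\[
\cL[y]=1-r^j+(1-r)r^j\frac{P(0)}{(1-\theta)^k}\longrightarrow1\qquad(j\to\infty).
\]
Along any minimizing sequence the end values are bounded, because $\cL[y]\ge M_2(z-1)^2-|1-\gamma|\,|z-1|$. Uniform convergence follows from Lemma~\ref{lem:compact} and (2).
\end{proof}

\section{Illustrative examples}\label{sec:ex}

The first example shows that the failure cannot always be removed by perturbing the terminal cost.

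\begin{example}
Let $L$ be given by Theorem~\ref{thm:main} with $V(z)=z^2$ and $R(z)=2z+1$. Add to $L$ an arbitrary function $\varphi(z)$ of class $C^1$. The new Lagrangian realizes $(V+\varphi,R+\varphi')$. The end value of any minimizer to \eqref{P} satisfies $2z+\varphi'(z)=0$. Thus every minimizer has residual exactly $1$, for every choice of $\varphi$.
\end{example}

\begin{example}
Take $V(z)=(z^2-1)^2$ and $R(z)=z$. Among the fixed end-point minimizers $y^z$, condition \eqref{TC} selects only $y^0$, whose end value is a strict local maximum point of $V$. It rejects both solutions $y^{1}$ and $y^{-1}$ of problem \eqref{P}. With $V$ continuous and nowhere differentiable and $R\equiv0$, the condition instead accepts every $y^z$.
\end{example}

\begin{example}
Let $q=1/27$, $\omega=0$ and $k=2$. Then $r=1/3$, $\gamma=1$, $\nu=1/3$ and $\bar v=13v/12$. The Lagrangian \eqref{Lpoly} becomes
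\[
L=\frac9{13}\,\bar v^2\Big(1-\frac{9u\bar v^2-1}{3}+M_1(9u\bar v^2-1)^2\Big)+M_2(z-1)^2\Big(1+\frac{27}{26}\,\bar v^4\Big).
\]
For $M_1$ and $M_2$ as in Theorem~\ref{thm:poly}, the minimizer on $[0,1]$ is $\tilde y(t)=t^{2/3}$. The integrand in \eqref{TC} vanishes along it, whereas $\partial_vL\{\tilde y\}(1)=1$. The second summand of $L$ is a penalty for the constraint $y(1)=1$, quadratic in $z$. The quadratic penalties in \cite[Section~4]{MM} enforce their constraints in the limit of infinite weights. This one enforces the constraint exactly at a finite weight, although the constraint has a nonzero multiplier.
\end{example}

\section{Conclusions}\label{sec:con}

For problems on $[\omega_0,b]$ satisfying (A1)--(A2), the generalized transversality condition of \cite{MM} extends to all minimizers of finite energy under the bound $|\partial_zL|\le C(1+|L|)$, and under no weaker bound of the form (G$_\psi$). Beyond that threshold a continuous value function places no restriction on the residual other than the Baire one property. This is so even for smooth autonomous Lagrangians that are uniformly convex in the derivative. Joint convexity restores the condition. Convexity in $v$ alone does not, by Theorem~\ref{thm:main}. Convexity in $(u,z)$ alone does not either, since the polynomial \eqref{Lpoly} has this property.

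Two questions are left open. We do not know whether the condition can fail for an autonomous polynomial Lagrangian that satisfies (A2) and is convex in $v$. We have also not treated the case $a<\omega_0<b$ with both end-points free, in which the residual is a vector field on the plane of end values.

\begin{thebibliography}{99}

\bibitem{BM} J.M. Ball and V.J. Mizel, \emph{One-dimensional variational problems whose minimizers do not satisfy the Euler--Lagrange equation}, Arch. Rational Mech. Anal. 90 (1985), 325--388.

\bibitem{BMT} A.M.C. Brito da Cruz, N. Martins and D.F.M. Torres, \emph{Higher-order Hahn's quantum variational calculus}, Nonlinear Anal. 75 (2012), 1147--1157; arXiv:1101.3653.

\bibitem{Clarke} F.H. Clarke, \emph{Functional Analysis, Calculus of Variations and Optimal Control}, Springer, London, 2013.

\bibitem{CV} F.H. Clarke and R.B. Vinter, \emph{Regularity properties of solutions to the basic problem in the calculus of variations}, Trans. Amer. Math. Soc. 289 (1985), 73--98.

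\bibitem{CTZ} P.A.F. Cruz, D.F.M. Torres and A.S.I. Zinober, \emph{A non-classical class of variational problems}, Int. J. Math. Model. Numer. Optim. 1 (2010), 227--236; arXiv:0911.0353.

\bibitem{CKOPW} M. Cs\"ornyei, B. Kirchheim, T.C. O'Neil, D. Preiss and S. Winter, \emph{Universal singular sets in the calculus of variations}, Arch. Ration. Mech. Anal. 190 (2008), 371--424.

\bibitem{DMF} G. Dal Maso and H. Frankowska, \emph{Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois-Reymond necessary conditions, and Hamilton--Jacobi equations}, Appl. Math. Optim. 48 (2003), 39--66.

\bibitem{Davie} A.M. Davie, \emph{Singular minimisers in the calculus of variations in one dimension}, Arch. Rational Mech. Anal. 101 (1988), 161--177.

\bibitem{Halkin} H. Halkin, \emph{Necessary conditions for optimal control problems with infinite horizons}, Econometrica 42 (1974), 267--272.

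\bibitem{HM} A.C. Heinricher and V.J. Mizel, \emph{The Lavrentiev phenomenon for invariant variational problems}, Arch. Rational Mech. Anal. 102 (1988), 57--93.

\bibitem{Lav} M. Lavrentiev, \emph{Sur quelques probl\`emes du calcul des variations}, Ann. Mat. Pura Appl. 4 (1927), 7--28.

\bibitem{MM} A.B. Malinowska and N. Martins, \emph{Generalized transversality conditions for the Hahn quantum variational calculus}, Optimization 62 (2013), 323--344; arXiv:1202.0176.

\bibitem{MT} A.B. Malinowska and D.F.M. Torres, \emph{The Hahn quantum variational calculus}, J. Optim. Theory Appl. 147 (2010), 419--442; arXiv:1006.3765.

\bibitem{MTnat} A.B. Malinowska and D.F.M. Torres, \emph{Natural boundary conditions in the calculus of variations}, Math. Methods Appl. Sci. 33 (2010), 1712--1722; arXiv:0812.0705.

\bibitem{Mania} B. Mani\`a, \emph{Sopra un esempio di Lavrentieff}, Boll. Un. Mat. Ital. 13 (1934), 147--153.

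\bibitem{OT} D. Oyama and T. Takenawa, \emph{On the (non-)differentiability of the optimal value function when the optimal solution is unique}, J. Math. Econom. 76 (2018), 21--32.

\end{thebibliography}

\end{document}
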